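# A Sharp Prophet Inequality for a Bidder in Clock Auctions with Identical Items

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a bidder with a concave valuation in a uniform-price clock auction for $m$ identical items, where the total demand is published after each round. The bidder knows only that the competitors never bid above their straightforward demand. We give a randomized strategy that earns, in expectation, at least a fraction $1/\rho_m$ of the profit of a perfectly informed bidder who pays one more price increment per item, where
$$\rho_m=\sum_{k=1}^m\frac{(k-1)^{k-1}}{k^k}=\frac{\ln m}{e}+O(1).$$
As the increment tends to zero, this constant is optimal, even if the competitors bid straightforwardly and the law of their valuations is known. Without publication of the demand, the optimal constant is the harmonic number $H_m$. In the same limit, we find the minimax regret and the upper boundary of the prophet region. Finally, for independent straightforward competitors of known law who demand at most $c\le m$ items each, the worst-case ratio is $(\ln c)/e+O(1)$, uniformly in $m$.

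*Keywords:* Auction, Bidding Strategy, Prophet Inequality, Optimal Stopping

## 1. Introduction

### 1.1. Context

In a uniform-price clock auction, a bidder can close the sale at any time by accepting what the others leave. Waiting may free more items, but it raises the price of all of them. This incentive to reduce demand is a central feature of multi-unit auctions [1], and it is ignored by Straightforward Bidding (SB) [2], the rule of asking for one's preferred quantity at the current price.

Zeroual, Akian, Bechler, Chardy and Gaubert [3] study this trade-off for the French 5G auction. They assume that the competitors play SB with valuations of known law, and they compute the best response, called the Bellman strategy. In their simulations it earns between 91% and 95% of the profit of a perfectly informed player. They leave explicit lower bounds to future work, and they note that the law is hard to obtain in practice.

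This suggests another question. *What share of the informed profit can be secured with no law at all, and how much of that share is due to the publication of the demand?*

Prior-free bidding has been studied for sealed-bid multi-unit auctions by Kasberger and Woodward [4], but a sealed bid cannot react to the demand of others. Tight approximation bounds for clock auctions were recently obtained in [5]; they concern the welfare achieved by the designer. Logarithmic guarantees from a random threshold are classical in online search and pricing [6, 7], and equal-revenue laws are the usual source of lower bounds [8]. These arguments lead here to the constant $H_m=\sum_{k\le m}1/k$.

The closest result in optimal stopping is due to Hill and Kertz [9]. If an arbitrarily dependent sequence in $[0,1]$ has optimal stopping value $x$, its expected maximum is at most $x-x\ln x$, and martingales show that this is sharp. Neither this curve nor $H_m$ takes into account that a bidder who watches the clock loses profit only gradually.

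### 1.2. Contribution

We introduce the *settlement strategy*, which plays SB until a random round and then accepts the residual supply. For a concave valuation and competitors who do not overbid, it secures a fraction $1/\rho_m$ of the informed profit, up to one increment per item (Theorem 6). The same bound follows for the Bellman strategy under every law, which answers the question left in [3].

We then build laws for which the bound is attained in the limit of small increments (Theorem 11). They attain an entire curve, whose rescaled limit for large $m$ is $x-(x\ln x)/e$. The prophet's advantage in the Hill–Kertz inequality is thus divided by $e$. The same asymptotic factor separates auctions with and without publication of the demand (Proposition 9).

Lastly, we ask which probabilistic assumptions remove the logarithm. The Markov and monotonicity assumptions of [3] do not (Proposition 12). Independence of SB competitors replaces $m$ by the size of the largest one, up to an additive constant (Theorem 13). We also show that the Bellman value itself cannot always be secured when competitors bid below SB, contrary to [3, Theorem 27] (Proposition 10).

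Section 2 sets up the model and Section 3 defines the strategy. Its guarantees are proved in Section 4. Section 5 treats three probabilistic models, and Section 6 gives numerical values. Auxiliary proofs are in the Appendix.

## 2. The clock auction

### 2.1. Auction mechanism

We use the mechanism of [3], with non-binding budgets. There are $m$ items, and the price at round $t\ge0$ is $p_t=p_{\rm init}+t\Delta P$. At each round, all bidders simultaneously announce a quantity, which cannot exceed their previous one. If the total is at most $m$, everyone buys that quantity at unit price $p_t$. Otherwise the total is published and the next round begins.

We single out *the player* and call the aggregate of the competitors *the opponent*. If the opponent bids $\delta_t$, the *residual supply* is $S_t=(m-\delta_t)^+$. It is non-decreasing, and we set $S_{-1}=0$. A null bid is final, so the auction ends for the player at the first round where their bid is at most $S_t$. The utility of $k$ items at price $p$ is $u(k,p)=v(k)-kp$.

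**Assumption 1.** The player's valuation is $v(k)=z_1+\dots+z_k$, with $z_1\ge\dots\ge z_m\ge0$ and $\mu:=z_1-p_{\rm init}>0$.

This assumption holds throughout. It implies that $u(k,p)/k$ is non-increasing in $k\ge1$, and that $u(k,p_t)\le k\mu$. No profit can be made from round $\overline R=\lceil\mu/\Delta P\rceil$ on. We call $v$ *linear* if all the slopes $z_k$ are equal.

### 2.2. Straightforward bidding

The SB bid of the player is $\sigma_t=\min\arg\max_{0\le k\le m}u(k,p_t)$, the number of slopes strictly above $p_t$. The competitors' valuations are also described by slopes, and the opponent's SB demand is the total number of their slopes strictly above $p_t$ [3, Section 2.2].

**Assumption 2 (No overbidding).** The opponent's bid never exceeds its SB demand.

Under this assumption the competitors may collude, randomize and react to the player's past bids. They may know $v$ and the player's strategy, but not the player's private random draw.

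### 2.3. Playing with perfect information

**Definition 1.** For a non-decreasing sequence $(S_t)$ and $1\le k\le m$, let
$$t_k=\inf\{t:S_t\ge k\},\qquad w_k=u(k,p_{t_k+1})^+,$$
where terms with $t_k=\infty$ are zero. When $(S_t)$ comes from the opponent's SB demand, we set
$$U=\max_k u(k,p_{t_k})^+,\qquad U'=\max_k w_k .$$

The number $U$ is the gain of a perfectly informed player against SB [3, Proposition 10]. The number $U'$ is the gain of such a player when charged one more increment per item. Hence $U-m\Delta P\le U'\le U$.

When the opponent plays SB and its valuation has a known law, we denote by $V$ the largest expected gain of the player. This is the value of the Bellman strategy. Following [3], the law satisfies MP if $(\delta_t)$ is a Markov chain. It satisfies SM if the transition laws are stochastically non-decreasing in the current state.

**Remark 2.** A constant below $H_m$ requires some allowance for the increment. Take $v$ linear, $\Delta P\ge\mu$ and $\mathbb P(S_0\ge k)=1/k$ for $1\le k\le m$. Only round $0$ is profitable, so $V=\mu$ while $\mathbb E[U]=H_m\mu$.

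## 3. Settlement strategy

A player who has followed SB before round $t$ *settles* at round $t$ by bidding $\min(\sigma_t,S_{t-1})$. This bid is admissible and ends the auction. By concavity, it earns $\max_{0\le k\le S_{t-1}}u(k,p_t)$.

**Definition 3.** Let $\lambda\ge0$. The *settlement strategy of parameter $\lambda$* plays SB and settles at the first round $t=\tau$ such that
$$\max_{S_{t-1}<k\le m}e^{-\lambda k}\,u(k,p_{t+1})^+\ \le\ \max_{1\le j\le S_{t-1}}e^{-\lambda j}\,w_j . \tag{1}$$
An empty maximum is zero.

Both sides of (1) are known at round $t$. The left side vanishes at $t=\overline R$, so $\tau$ is finite. In words, the player discounts each offer according to its size, and settles once no offer still to come can beat the best one already seen. Comparing past and possible future offers is a familiar principle in stopping problems [10, 11]. What matters here is the discount in the quantity and the law of $\lambda$.

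To describe this law, set
$$a(\lambda)=\max_{1\le k\le m}ke^{-\lambda k},\qquad A(\Lambda)=\int_0^\Lambda a(\lambda)\,d\lambda,\qquad a(\infty)=0.$$
Once normalized, $a$ is Shtarkov's maximum likelihood density [12] for the exponential laws of rates $1,\dots,m$.

Let $\lambda_0=\infty$, $\lambda_m=0$, and $\lambda_k=\ln(1+1/k)$ for $0<k<m$. With the convention $0^0=1$, define
$$\rho_k=\sum_{j=1}^k\frac{(j-1)^{j-1}}{j^j},\qquad \varphi_m(k)=k(1+\rho_m-\rho_k),\qquad r_m=\max_{1\le k\le m}k(\rho_m-\rho_k).$$
We extend $\varphi_m$ from $\{0,\dots,m\}$ to $[0,m]$ by linear interpolation.

**Lemma 4.** *For $1\le k\le m$ and $\lambda\in[\lambda_k,\lambda_{k-1}]$,*
$$a(\lambda)=ke^{-\lambda k}\qquad\text{and}\qquad a(\lambda)+kA(\lambda)=\varphi_m(k).$$
*In particular, $A(\infty)=\rho_m$.*

Lemma 4 is proved in the Appendix. The next lemma is the main step.

**Lemma 5.** *Let $(S_t)$ be any non-decreasing sequence in $\{0,\dots,m\}$, and let $\tau$ be given by (1). Set*
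$$D(\lambda)=\max_k e^{-\lambda k}w_k,\qquad g(\lambda)=\max_{0\le k\le S_{\tau-1}}u(k,p_\tau).$$
*Then $a(\lambda)g(\lambda)\ge -D'(\lambda)$ at every $\lambda>0$ where $D$ is differentiable.*

*Proof.* If all the $w_k$ vanish, there is nothing to prove. Suppose then that $D(\lambda)>0$.

For $k>S_{\tau-1}$ we have $t_k\ge\tau$, hence $w_k\le u(k,p_{\tau+1})^+$. By (1), the maximum defining $D(\lambda)$ is therefore attained at some $j\le S_{\tau-1}$. The function $\lambda'\mapsto e^{-\lambda'j}w_j$ touches $D$ from below at $\lambda$, so $-D'(\lambda)=jD(\lambda)$. We distinguish two cases.

1. Suppose $t_j=\tau-1$. Then $g(\lambda)\ge w_j$, and $a(\lambda)g(\lambda)\ge je^{-\lambda j}w_j=jD(\lambda)$.

2. Suppose $t_j\le\tau-2$. Then $j\le S_{\tau-2}$. Since (1) fails at round $\tau-1$, some $k>j$ satisfies $e^{-\lambda k}u(k,p_\tau)>D(\lambda)$. By Assumption 1,
$$\frac{g(\lambda)}{j}\ge\frac{u(j,p_\tau)}{j}\ge\frac{u(k,p_\tau)}{k}>\frac{D(\lambda)}{ke^{-\lambda k}}\ge\frac{D(\lambda)}{a(\lambda)}.\qquad\square$$

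## 4. Guarantees

**Theorem 6.** *Let $0<\Lambda\le\infty$. Draw $\lambda$ with density $a/A(\Lambda)$ on $(0,\Lambda)$, and let $G$ be the gain of the settlement strategy of parameter $\lambda$. Under Assumptions 1 and 2, for every valuation and every strategy of the opponent,*
$$A(\Lambda)\,\mathbb E[G]\ \ge\ U'-\mu\,a(\Lambda). \tag{2}$$
*In particular:*

1. *for $\Lambda=\infty$, we have $\mathbb E[G]\ge U'/\rho_m\ge (U-m\Delta P)/\rho_m$;*
2. *for the $\Lambda$ such that $A(\Lambda)=1$, we have $U'-\mathbb E[G]\le\mu\, r_m$.*

*Proof.* Fix the opponent's random choices. Let $(\widetilde S_t)$ be the residual supply it leaves when the player follows SB throughout, and let $t^\circ$ be the last round of that auction. Set $\widetilde S_t=m$ for $t>t^\circ$. This sequence does not depend on $\lambda$. We use it to define $\tau$, $D$ and $g$.

The settlement strategy agrees with SB before round $\tau$, and bids are simultaneous. The opponent thus leaves the supply $\widetilde S_t$ up to round $\min(\tau,t^\circ)$, where the auction ends. If $\tau\le t^\circ$, then $G=g(\lambda)$. Otherwise $G=\max_{0\le k\le m}u(k,p_{t^\circ})\ge g(\lambda)$.

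The function $D$ is Lipschitz, so Lemma 5 gives
$$A(\Lambda)\,\mathbb E[G]\ge\int_0^\Lambda a(\lambda)g(\lambda)\,d\lambda\ge D(0)-D(\Lambda).$$
By Assumption 2, $\widetilde S_t$ is at least the supply left by the SB demand, so $D(0)\ge U'$. Since $w_k\le k\mu$, we also have $D(\Lambda)\le\mu a(\Lambda)$. This proves (2).

The first statement follows from $A(\infty)=\rho_m$. For the second, let $k$ be such that $\Lambda\in[\lambda_k,\lambda_{k-1}]$. Lemma 4 gives $a(\Lambda)=\varphi_m(k)-k\le r_m$. $\square$

**Corollary 7.** *Against an SB opponent of arbitrary law,*
$$\mathbb E[U']\le\mu\,\varphi_m(V/\mu)\le\rho_mV .$$

*Proof.* Choose $k\in\{0,\dots,m-1\}$ such that $V/\mu\in[k,k+1]$. Averaging (2) with $\Lambda=\lambda_k$ gives $\mathbb E[U']\le\mu a(\lambda_k)+A(\lambda_k)V$. By Lemma 4, the affine map $x\mapsto a(\lambda_k)+A(\lambda_k)x$ agrees with $\varphi_m$ at $k$ and $k+1$. This proves the first inequality. The second holds because $\varphi_m(j)\le\rho_mj$ at every integer $j$. $\square$

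**Remark 8.** If the player buys at most $m'\le m$ items, by choice or by regulation, these results hold with $m'$ in place of $m$ and the benchmark restricted likewise. It suffices to restrict $v$ to $\{0,\dots,m'\}$ and to replace $S_t$ by $\min(S_t,m')$.

The auctioneer could instead announce only whether the auction continues [3, Remark 13]. We call a strategy *blind* if it uses no other information. The following baseline adapts the classical arguments of [6, 7, 8] and is proved in the Appendix.

**Proposition 9.** *Under Assumption 2, some blind randomized strategy always earns at least $U/H_m$ in expectation. Conversely, let $v$ be linear and $h<H_m$. There is a law of one SB competitor such that, for all small enough $\Delta P$, every blind strategy has expected gain less than $\mathbb E[U]/h$.*

One might hope that the Bellman value $V$ is itself guaranteed under Assumption 2. Read as a statement on the expected gain at the start of the auction, this is what [3, Theorem 27] asserts under MP and SM. However, a lower bid can hide information.

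**Proposition 10.** *There are a law satisfying MP and SM, and a strategy of the opponent satisfying Assumption 2, against which every strategy of the player earns strictly less than $V$ in expectation.*

*Proof.* Take $m=11$, $p_t=t$ and $v(k)=3k$. There is one competitor, with two equally likely types. The first type has ten slopes equal to $5$, the second has nine slopes equal to $2$, and all other slopes are zero.

Over the relevant rounds, the SB demand is constant except between rounds $1$ and $2$. There it follows the non-decreasing map $\delta\mapsto\delta\,\mathbf 1(\delta\ge10)$. Hence MP and SM hold.

Against SB, the player bids $11$ at round $0$ and learns the type. They then buy one item at price $1$ or eleven at price $2$. Thus $V\ge(2+11)/2=6.5$.

Now let the first type cap its bid at $9$. The player cannot distinguish the types before bidding at round $2$. Ending earlier yields at most $6$. At round $2$, a bid of at most $2$ yields at most $2$. A larger bid yields at most $11$ against the second type and no profit against the first. The expected gain is therefore at most $6$. $\square$

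## 5. Probabilistic models

In this section the competitors play SB and the player knows their law.

### 5.1. Extremal case

As in [9], we make the available profit a martingale, so that waiting brings no advantage. The jumps of the supply follow the maximizer in the definition of $a$.

**Theorem 11.** *Let $v$ be linear and $x\in[0,m]$. There is a law of a single competitor, independent of $\Delta P$, such that*
$$V\le\mu x\qquad\text{and}\qquad\mathbb E[U]\ge\mu\,\varphi_m(x)-m\Delta P .$$
*Consequently, none of $\rho_m$, $r_m$ and $\varphi_m$ can be lowered in Theorem 6 or Corollary 7 uniformly in $\Delta P$, whatever strategy is used.*

*Proof.* The value $V$ is convex in the law and $\mathbb E[U]$ is linear in it. By mixing, it suffices to treat an integer $x=\ell$. For $\ell=0$ or $\ell=m$, take a supply equal to $\ell$ at all profitable prices. Suppose now that $0<\ell<m$.

*Construction.* We use an auxiliary time $\theta\in[0,\lambda_\ell]$. Let $s(\theta)$ be the integer $k$ such that $\lambda_\ell-\theta\in(\lambda_k,\lambda_{k-1}]$, with $s(\lambda_\ell)=m$. The function $s$ is non-decreasing and larger than $\ell$.

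Let $K$ be the right-continuous Markov process that starts at $K_0=\ell$ and, at rate $K_\theta$, is reset to the value $s(\theta)$. It is non-decreasing and bounded by $s$. Define the continuous non-increasing process
$$Y_\theta=\exp\Big(-\int_0^\theta\big(s(\theta')-K_{\theta'}\big)\,d\theta'\Big).$$
The drift of $K$ is $K(s-K)$ and the derivative of $Y$ is $-(s-K)Y$. Hence $KY$ is a bounded martingale of mean $\ell$.

Let $\theta_k$ be the first time at which $K\ge k$. The competitor's slopes, listed in non-decreasing order, are
$$\pi_k=p_{\rm init}+\mu(1-Y_{\theta_k}),\qquad 1\le k\le m,$$
with $\pi_k=p_{\rm init}+\mu$ if $K$ stays below $k$.

*The player's value.* Put $y_t=1-t\Delta P/\mu$, so that $u(k,p_t)=\mu ky_t$. Let
$$\chi_t=\sup\{\theta\le\lambda_\ell:Y_\theta\ge y_t\}.$$
These are non-decreasing stopping times of the right-continuous filtration $\mathcal F$ of $K$, and $Y_{\chi_t}\ge y_t$. For $t<\overline R$, we have $\pi_k\le p_t$ if and only if $\theta_k\le\chi_t$. Thus $S_t=K_{\chi_t}$.

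Fix a strategy and its random choices. Let $\eta$ be the minimum of its last round and $\overline R$. It is a stopping time of $(\mathcal F_{\chi_t})_t$, and the gain is at most $\mu K_{\chi_\eta}Y_{\chi_\eta}$. Optional stopping gives $V\le\mu\ell$.

*The informed value.* Set $Q_\theta=a(\lambda_\ell-\theta)Y_\theta$. By Lemma 4, the first factor has logarithmic derivative $s(\theta)$, so $Q'=KQ$ almost everywhere. Therefore
$$\mathbb E[Q_{\lambda_\ell}]=a(\lambda_\ell)+\int_0^{\lambda_\ell}a(\lambda_\ell-\theta)\,\mathbb E[K_\theta Y_\theta]\,d\theta=a(\lambda_\ell)+\ell A(\lambda_\ell)=\varphi_m(\ell).$$

Let $k=K_{\lambda_\ell}$ be the final state. Either $k=s(\theta_k)$, or $k=\ell$ and $\theta_k=0$. In both cases $a(\lambda_\ell-\theta_k)=ke^{-k(\lambda_\ell-\theta_k)}$. Since $K=k$ from time $\theta_k$ on,
$$Q_{\lambda_\ell}=Q_{\theta_k}e^{k(\lambda_\ell-\theta_k)}=kY_{\theta_k}=u(k,\pi_k)/\mu .$$
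As $p_{t_k}\le\pi_k+\Delta P$, we obtain $U\ge\mu Q_{\lambda_\ell}-m\Delta P$. This proves the two bounds.

*Sharpness.* The function $\varphi_m$ is strictly increasing, since its slopes are the numbers $A(\lambda_k)>0$ for $k<m$. The two bounds and Corollary 7 thus force $V\to\mu x$ and $\mathbb E[U']\to\mu\varphi_m(x)$ as $\Delta P\to0$. Taking $x=1$ gives the ratio $\rho_m$. Taking a maximizer in the definition of $r_m$ gives the regret $\mu r_m$. $\square$

The construction has only one competitor. Publishing individual demands would therefore not improve the constants.

### 5.2. Markov case

The extremal law need not satisfy MP. The logarithmic order nevertheless persists under the assumptions of [3].

**Proposition 12.** *Let $v$ be linear and $J=\lfloor\log_8m\rfloor$. There is a law satisfying MP and SM such that $V\le\mu$ and $\mathbb E[U]\ge\mu(1+0.56J)-m\Delta P$.*

*Proof.* Let $\Pi$ be a Poisson process of rate $1/7$. Take one competitor who leaves $K_\theta=8^{\min(\Pi_\theta,J)}$ items at price $p_{\rm init}+\mu(1-e^{-\theta})$, and whose other slopes exceed all relevant prices.

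Between two rounds, the supply undergoes an independent, possibly infinite, number of iterations of the non-decreasing map $k\mapsto\max(k,\min(8k,8^J))$. This gives MP and SM. Moreover, $K_\theta e^{-\theta}$ is a bounded supermartingale starting at $1$, so $V\le\mu$.

Let $M_J=\sup_\theta K_\theta e^{-\theta}$, so that $U\ge\mu M_J-m\Delta P$. For $J\ge1$, conditioning on the first jump shows that $M_J$ has the law of $\max(1,8YM_{J-1})$. Here $Y$ is independent of $M_{J-1}$ and $\mathbb P(Y\le y)=y^{1/7}$ on $[0,1]$, so $\mathbb E[8Y]=1$.

By the maximal inequality for non-negative supermartingales, $M_{J-1}$ is stochastically dominated by $1/\xi$, with $\xi$ uniform on $[0,1]$ and independent of $Y$. Hence
$$\mathbb E[M_J]-\mathbb E[M_{J-1}]=\mathbb E(1-8YM_{J-1})^+\ge\int_0^1\mathbb P(8Y\le y\xi)\,dy=8^{-1/7}\Big(\frac78\Big)^2>0.56 .$$
Since $M_0=1$, the result follows. $\square$

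### 5.3. Independent case

Both previous examples have one large competitor. Under independence, a large ratio requires such a competitor.

**Theorem 13.** *Suppose that the competitors play SB, have independent valuations, and each demand at most $c$ items, where $1\le c\le m$ is an integer. Then, whatever their number,*
$$\mathbb E[U']\le(\rho_c+343)\,V .$$
*For each $m\ge c$, no constant below $\rho_c$ holds for all such auctions.*

The slopes of a given competitor may be arbitrarily dependent, and the player sees only the total demand. The uniform model of [3] is covered with $c=1$, by viewing each of its independent slopes as a competitor.

Let $N_t=m-\delta_t$, which may be negative, and consider only the rounds $0,\dots,\overline R$. We call round $t$ *flat* if
$$\mathbb P(N_t\ge x-c)\le3\,\mathbb P(N_t\ge x)\qquad\text{for all real }x\le2c,$$
and *steep* otherwise. Since $N_t$ is bounded below, a flat round has $\mathbb P(N_t\ge2c)>0$. For $s\le t$, put
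$$L_{s,t}=\mathbb E[N_t-N_s],\qquad\Gamma_s=\max\Big(1,\ \max_{t\ge s}\frac{N_t-N_s}{c+L_{s,t}}\Big).$$
We need two lemmas, which are proved in the Appendix.

**Lemma 14.** *If $t$ is steep, then $\mathbb E[N_t\mathbf 1(N_t\ge c)]\le5c\,\mathbb P(N_t\ge c)$.*

**Lemma 15.** *If $d$ is flat, then for all $s\le t$,*
$$\mathbb P\big(N_t-N_s>L_{s,t}/6-c\ \big|\ N_d\ge2c\big)\ge\tfrac12,\qquad\mathbb E[\Gamma_s\mid N_d\ge2c]\le7 .$$

*Proof of Theorem 13.* For the lower bound, take the law of Theorem 11 for $c$ items and $x=1$. Add $m-c$ competitors who each demand one item at all relevant prices.

For the upper bound, set $z_k=0$ for $k>m$, and define
$$f_t(x)=\int_0^{x^+}(z_{\lceil y\rceil}-p_{t+1})^+\,dy .$$
On $\mathbb R_+$, the function $f_t$ is concave, non-decreasing and zero at $0$, hence subadditive. Its slope is non-increasing in both $t$ and $x$. We have $U'=\max_tf_t(N_t)$.

If $\eta$ is a stopping time of $(N_t)$, playing SB and settling at round $\eta+1$ shows that
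$$\mathbb E[f_\eta(N_\eta)]\le V. \tag{3}$$
Here and below, quantities evaluated at an infinite time are zero.

Let $T$ be the first flat round with $N_T\ge2c$, and let $B$ be the maximum of $f_t(N_t)\mathbf 1(N_t\ge c)$ over steep rounds. By subadditivity,
$$U'\le\max_tf_t\big(\min(N_t,2c)\big)+f_T(N_T)+B+\max_{t\ge T}f_t(N_t-N_T). \tag{4}$$

*First part: the first three terms.* By Corollary 7 and Remark 8, the first term has mean at most $\rho_{2c}V\le(\rho_c+\frac12)V$. By (3), the second has mean at most $V$.

For $y>0$, let $d(y)$ be the last steep round with $f_{d(y)}(c)>y$. We omit from the integrals below the values of $y$ for which there is none. Since $f_t(N_t)\le f_t(c)N_t/c$ when $N_t\ge c$, and $N$ is non-decreasing,
$$B\le\int\frac{N_{d(y)}}{c}\,\mathbf 1(N_{d(y)}\ge c)\,dy .$$
Let $\eta$ be the first round with $N_\eta\ge c$. If $N_{d(y)}\ge c$, then $f_\eta(N_\eta)>y$. Lemma 14 and (3) thus give
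$$\mathbb E[B]\le5\int_0^\infty\mathbb P\big(f_\eta(N_\eta)>y\big)\,dy\le5V.$$

*Second part: a strategy based on mean increments.* Let
$$\Phi(s)=\max_{t\ge s}f_t(c+L_{s,t}),$$
and let $t(s)$ be the largest maximizer. The function $\Phi$ is non-increasing.

We claim that $t(\cdot)$ is non-decreasing. For $s<s'\le t$, the difference $f_t(c+L_{s,t})-f_t(c+L_{s',t})$ integrates the slope of $f_t$ over an interval of fixed length $L_{s,s'}$. This interval moves to the right with $t$, so the difference is non-increasing in $t$. If $t(s')<t(s)$, it would follow that $t(s)$ is also a maximizer for $s'$, a contradiction.

For flat $s$, let $E_s$ be the event $f_{t(s)}(N_{t(s)})\ge\Phi(s)/6$. By concavity, it holds whenever $N_{t(s)}\ge c+L_{s,t(s)}/6$. Lemma 15 with $d=s$ therefore gives
$$\mathbb P(E_s)\ge\tfrac12\,\mathbb P(N_s\ge2c)=\tfrac12\,\mathbb P(T\le s).$$
Let $s^*$ be the first flat $s$ for which $E_s$ holds. Then $\mathbb P(s^*\le s)\ge\frac12\mathbb P(T\le s)$ for all flat $s$, so $\mathbb E[\Phi(s^*)]\ge\frac12\mathbb E[\Phi(T)]$. Since $t(\cdot)$ is non-decreasing, $t(s^*)$ is a stopping time. By (3),
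$$\mathbb E[\Phi(T)]\le12V. \tag{5}$$

*Third part: the last term.* This term vanishes when $\Phi(T)=0$. For $b\in\mathbb Z$, let $F_b$ be the set of flat rounds $s$ with $2^{b-1}<\Phi(s)\le2^b$. When $F_b$ is not empty, let $s_b$ and $d_b$ be its first and last elements. If $T\in F_b$ and $t\ge T$, concavity gives
$$f_t(N_t-N_T)\le f_t(N_t-N_{s_b})\le\Gamma_{s_b}\,f_t(c+L_{s_b,t})\le2^b\,\Gamma_{s_b}.$$
Moreover,
$$\{T\in F_b\}\subseteq\{N_{d_b}\ge2c\}\subseteq\{\Phi(T)>2^{b-1}\}.$$
By Lemma 15 and (5), the last term of (4) has mean at most
$$7\sum_b2^b\,\mathbb P\big(\Phi(T)>2^{b-1}\big)\le28\,\mathbb E[\Phi(T)]\le336V .$$
Adding the four bounds completes the proof. $\square$

## 6. Numerical values

The table gives the guaranteed share of $U'$ and the regret, computed from the closed formulas.

| $m$ | 2 | 3 | 5 | 11 |
|---|---|---|---|---|
| Share with published demand, $1/\rho_m$ | 80.0% | 71.5% | 63.1% | 53.3% |
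| Share of blind strategies, $1/H_m$ | 66.7% | 54.5% | 43.8% | 33.1% |
| Regret $r_m$, in units of $\mu$ | 0.250 | 0.398 | 0.671 | 1.487 |

The French auction had $m=11$. At that size, a bidder with no prior can secure more than half of $U'$. Without the published demand, only about one third can be secured when the increment is small.

For large $m$, the estimate $(1-1/k)^{k-1}=1/e+O(1/k)$ gives
$$\rho_m=\frac{\ln m}{e}+O(1),\qquad r_m=\frac{m}{e^2}+O(1),\qquad\frac{\varphi_m(mx)}{m}\longrightarrow x-\frac{x\ln x}{e}\quad(0<x\le1).$$

## 7. Conclusion

For concave valuations and small increments, the worst-case share of the informed profit is exactly $1/\rho_m$. It is the same for a player who knows the law of SB competitors and for one who knows only that they do not overbid. Straightforward bidding with a single random settlement attains it.

Several questions remain. Our lower bounds use linear valuations, and a given strictly concave valuation may allow a better constant. Under MP and SM we have found the order $\ln m$, but not its coefficient. The constant $343$ in Theorem 13 is not optimized, so that theorem improves on Corollary 7 only for extremely large $m$. Lastly, with several categories of items the player also influences the path of prices, and Lemma 5 no longer applies.

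## 8. Appendix

### 8.1. Proof of Lemma 4

For $1\le k<m$, we have $ke^{-\lambda k}\ge(k+1)e^{-\lambda(k+1)}$ if and only if $\lambda\ge\lambda_k$. Since $\lambda_k$ decreases with $k$, the formula for $a$ follows.

On $[\lambda_k,\lambda_{k-1}]$, the function $e^{-\lambda k}+A(\lambda)$ then has zero derivative. Call its value $b_k$. Evaluating at $0$ gives $b_m=1$. Evaluating at $\lambda_k$ for $k<m$ gives
$$b_k-b_{k+1}=\Big(\frac k{k+1}\Big)^k-\Big(\frac k{k+1}\Big)^{k+1}=\frac{k^k}{(k+1)^{k+1}}=\rho_{k+1}-\rho_k .$$
Hence $b_k=1+\rho_m-\rho_k$, and $a(\lambda)+kA(\lambda)=kb_k=\varphi_m(k)$. Finally, $A(\infty)=b_1=\rho_m$. $\square$

### 8.2. Proof of Proposition 9

Draw $k$ with probability $1/(kH_m)$, and bid $\min(k,\sigma_t)$ at each round $t$. The auction ends no later than the round $t_k$ defined by the opponent's SB demand, so the gain is at least $u(k,p_{t_k})^+$. If $U>0$ is attained with $\kappa$ items, this gain is at least $kU/\kappa$ for each $k\le\kappa$. The expected gain is thus at least $U/H_m$.

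For the converse, fix $\varepsilon\in(0,1)$, and call $(z_1-p)/\mu$ the *margin* at price $p$. For $1\le k\le m$, a competitor of type $k$ releases $k$ items at margin $\varepsilon^{2k}$ and the others at margin $0$.

Put $\gamma_k=1/(k(k+1))$ for $k<m$, and $\gamma_m=1/m$. Then
$$\sum_{k\ge j}\gamma_k=\frac1j,\qquad\sum_kk\gamma_k=H_m.$$
Give type $k$ the probability $\gamma_k\varepsilon^{-2k}/Z$, where $Z$ is the normalizing constant. As $\Delta P\to0$, we have $\mathbb E[U]\to\mu H_m/Z$.

A deterministic blind strategy is a fixed non-increasing sequence of bids. Let $j$ be the least $k\in\{1,\dots,m\}$ such that the bid is at most $k$ at some round of margin at least $\varepsilon^{2k+1}$. Set $j=m+1$ if there is none.

Against a type $k<j$, the auction ends at a margin below $\varepsilon^{2k+1}$, so the gain is at most $\mu k\varepsilon^{2k+1}$. Against a type $k\ge j$, the player buys at most $j$ items, so the gain is at most $\mu j\varepsilon^{2k}$. The expected gain is therefore at most $\mu(1+\varepsilon H_m)/Z$.

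This bound extends to randomized strategies by averaging. It remains to take $\varepsilon$, and then $\Delta P$, small enough. $\square$

### 8.3. Proof of Lemma 14

We use the classical reflection argument. Write $N=N_t=m-\sum_id_i$, where $d_i\in\{0,\dots,c\}$ is the demand of competitor $i$. Let $N'=m-\sum_id_i'$ be an independent copy. Since $t$ is steep, some $x\le2c$ satisfies
$$\mathbb P(x-c\le N<x)>2\,\mathbb P(N\ge x). \tag{6}$$

Fix $b\ge c$, and consider a configuration with $N\ge b+2c$ and $x-c\le N'<x$. Then $\sum_i(d_i'-d_i)=N-N'>c$. Let $h$ be the first index at which the partial sum reaches $c$. That partial sum lies in $[c,2c)$. Exchanging $d_i$ and $d_i'$ for all $i\le h$ gives a configuration of the same probability, with $N\ge b$ and $N'\ge x$.

This map is injective, because after the exchange $h$ is the first index at which the partial sum is at most $-c$. Hence
$$\mathbb P(N\ge b+2c)\,\mathbb P(x-c\le N<x)\le\mathbb P(N\ge b)\,\mathbb P(N\ge x).$$
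By (6), $\mathbb P(N\ge b+2c)\le\frac12\mathbb P(N\ge b)$ for every $b\ge c$. Therefore
$$\mathbb E[N\mathbf 1(N\ge c)]=c\,\mathbb P(N\ge c)+\int_c^\infty\mathbb P(N\ge b)\,db\le5c\,\mathbb P(N\ge c).\qquad\square$$

### 8.4. Proof of Lemma 15

We leave competitors out of the sum, as in size-bias proofs of concentration [13]. Write $X=N_t-N_s=\sum_iX_i$, where $X_i\in[0,c]$ is the drop in demand of competitor $i$. Put $L=L_{s,t}$ and $q=\mathbb P(N_d\ge2c)$.

For a set $I$ of competitors, let $N_d^I$ be obtained from $N_d$ by deleting their demands. It is independent of these competitors, and $N_d\le N_d^I\le N_d+c|I|$.

*First inequality.* Let $y=L/6-c$. The claim is trivial if $y<0$. Otherwise $L>0$, and independence gives
$$\begin{aligned}
L\,\mathbb P(X\le y,\ N_d\ge2c)&\le\sum_i\mathbb E[X_i]\ \mathbb P\big(X-X_i\le y,\ N_d^{\{i\}}\ge2c\big)\\
&=\sum_i\mathbb E\big[X_i\,\mathbf 1\big(X-X_i\le y,\ N_d^{\{i\}}\ge2c\big)\big]\\
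&\le\mathbb E\big[X\,\mathbf 1(X\le y+c,\ N_d\ge c)\big]\le\frac L6\cdot3q .
\end{aligned}$$
The last step uses flatness. Dividing by $Lq$ proves the claim.

*Second inequality.* By convexity, $2^{X_i/c}\le1+X_i/c$. By flatness, $\mathbb P(N_d^I\ge2c)\le3^{|I|}q$. Expanding the product over $i$, we obtain
$$\mathbb E\big[2^{X/c}\mathbf 1(N_d\ge2c)\big]\le\sum_I\mathbb P(N_d^I\ge2c)\prod_{i\in I}\frac{\mathbb E[X_i]}c\le q\prod_i\Big(1+\frac{3\mathbb E[X_i]}c\Big)\le q\,e^{3L/c}. \tag{7}$$

For $j\ge1$, let $t^{(j)}$ be the last round $t\ge s$ with $L_{s,t}<jc$. Suppose that $\Gamma_s>x\ge1$, and let $t$ attain the maximum defining $\Gamma_s$. For $j=\lfloor L_{s,t}/c\rfloor+1$, we have $t\le t^{(j)}$ and $jc\le c+L_{s,t}$, so $N_{t^{(j)}}-N_s>xjc$.

By (7), Markov's inequality and a union bound,
$$\mathbb P(\Gamma_s>x\mid N_d\ge2c)\le\sum_{j\ge1}\big(e^32^{-x}\big)^j .$$
Integrating over $x\ge6$ gives
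$$\mathbb E[\Gamma_s\mid N_d\ge2c]\le6-\log_2\big(1-e^3/64\big)<7.\qquad\square$$
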